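# The Limits of Covariance Bounds for Out-of-Distribution Benign Overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for over-parameterized ridge regression under covariate shift are usually expressed through the source and target covariance matrices. Tang, Wu, Fan and Jin (2024) gave such an upper bound for sub-Gaussian sources and asked for a matching lower bound. We determine how much the covariances can say in their setting. Up to sampling error, the noiseless ridge estimator lies in an explicit ellipsoid, one diameter of which joins two population ridge solutions. When the minor directions have high effective rank, *every* point of this ellipsoid is attained by a mixture of two centered Gaussians with the prescribed covariance. This gives the best upper and lower bounds that covariances allow, and they do not match in general. For the minimum-norm interpolator, covariances determine the order of the risk for all targets exactly when the in-distribution bias is $O(v^2/n)$, where $v^2$ is the noise variance and $n$ the sample size. In one instance, interpolation has target risk $O(n^{-1/2})$ on Gaussian data, while ridge regression with every penalty level is inconsistent on a mixture with the same covariance.

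## 1 Introduction

A linear model can interpolate noisy labels and still predict well if its covariates have a few major directions and many weak minor directions (Bartlett et al., 2020). Tsigler and Bartlett (2023) showed that this does not require independent coordinates. It suffices that the covariates are sub-Gaussian and that the Gram matrix of their minor components is well conditioned.

Tang et al. (2024) carried this framework over to out-of-distribution (OOD) generalization. They bound the risk of ridge regression on an arbitrary target in terms of the two covariance matrices and the signal. Their first open problem is to find a general lower bound that matches. For Gaussian data, precise risk formulas in these quantities are available, so one might expect those formulas to give the right order throughout the class.

We show that they do not, and we find the full range of what can happen. An interpolator gives more weight to samples whose minor components are short. Features that are uncorrelated under the source can become correlated after this reweighting. In distribution, this changes the size of the bias vector by only a constant factor. It also changes the *direction* of that vector, to which a shifted target can be very sensitive.

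**Our contributions.**

1. We identify the possible values of the noiseless ridge estimator, given the source covariance and an interval containing the spectrum of the minor Gram matrix. They form an ellipsoid. Every source puts the estimator near it (Theorem 1), and two-component Gaussian mixtures reach each of its points (Theorem 2). Both statements are non-asymptotic and allow any signal and target.

2. We deduce the optimal covariance-based upper and lower risk bounds, up to constants (Corollary 4). The upper bound sharpens that of Tang et al., needs only $n\gtrsim k$ for $k$ major directions, and restores a term missing from their statement. We also find when the risk is determined by the covariances (Corollary 5).

3. We give two sources with the same covariance, both benign in distribution, such that overfitting is benign on the target for only one of them (Theorem 6). On the other, tuning the ridge parameter does not help. Principal Component Regression (PCR) succeeds there with sample splitting and fails without it.

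### 1.1 Related work

**Ridge regression under covariate shift.** Mallinar et al. (2024) prove upper and lower bounds for the interpolator with independent coordinates and commuting covariances. Patil et al. (2024) and Atanasov et al. (2024) give asymptotic OOD risk formulas in terms of the covariances. Song et al. (2024) and Ramchandran and Mukherjee (2026) analyze pooled samples in the proportional regime. These works compute the risk in a given model of the covariates. We describe its range over all sub-Gaussian sources with a given covariance.

**Failure of Gaussian universality.** The implicit reweighting of samples by their minor norms was identified by Shamir (2023), who used it to show inconsistency under misspecification. Our Proposition 3 is a finite-sample version of his observation in an arbitrary target norm. Zhou et al. (2023) use the same mechanism to disprove the universality of a uniform convergence bound. Deterministic equivalents for Gaussian mixtures involve reweighted covariances (Benaych-Georges and Couillet, 2016), and such mixtures can violate exact asymptotic universality (Pesce et al., 2023). What is new here is the exact range, and a resulting gap in the *rate* for a well-specified, benign problem. Our example also resembles the two-environment classification models of Sagawa et al. (2020) and Wald et al. (2023).

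**Ellipsoids of estimates.** Chamberlain and Leamer (1976) and Leamer (1982) showed that a regression posterior mean ranges over an ellipsoid as the prior covariance varies. The linear algebra in Lemma 9 is of this type. In our problem the estimator is fixed and the distribution of the data varies.

## 2 Covariate shift setup

### 2.1 Source and target data

We observe $n$ independent pairs with $y=x^T\beta^\star+\epsilon$. The noise is independent of $x$ and has mean zero and variance $v^2>0$. We call the source law of $x$ the *design*. It is centered, with covariance $\Sigma_S=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, where $\lambda_1\ge\dots\ge\lambda_d>0$.

The vector $z=\Sigma_S^{-1/2}x$ is $\sigma$-sub-Gaussian, meaning that $\mathbb E\exp((u^Tz)^2/\sigma^2)\le2$ for all unit $u$. Its coordinates may be dependent. The target has an arbitrary second moment matrix $\Sigma_T\ne0$, and we write $\|u\|_T^2=u^T\Sigma_Tu$.

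### 2.2 Estimator and excess risk

Let $X\in\mathbb R^{n\times d}$, $Y$ and $\boldsymbol\epsilon$ collect the covariates, labels and noise. For $\lambda\ge0$, the ridge estimator is
$$\hat\beta(Y)=X^T(XX^T+\lambda I)^{-1}Y.$$
The excess risk is $\mathcal R(\hat\beta)=\|\hat\beta-\beta^\star\|_T^2$. Its expectation over the noise is $B+V$, where
$$B=\|\hat\beta(X\beta^\star)-\beta^\star\|_T^2,\qquad V=\mathbb E_{\boldsymbol\epsilon}\|\hat\beta(\boldsymbol\epsilon)\|_T^2 .$$

### 2.3 Major and minor directions

Fix $1\le k<d$. On vectors and matrices, the subscripts $k$ and $-k$ select the first $k$ (major) and the remaining (minor) coordinates. Put
$$\rho=\sum_{j>k}\lambda_j,\quad \tilde\lambda=\lambda+\rho,\quad \kappa=\frac{\tilde\lambda}{n},\quad r_k=\frac{\tilde\lambda}{\lambda_{k+1}},\quad R_k=\frac{\tilde\lambda^2}{\sum_{j>k}\lambda_j^2},\quad \eta=\sqrt{\frac n{R_k}}+\frac n{r_k}.$$
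Since $R_k\ge r_k$, the number $\eta$ is small when $r_k\gg n$. Let $0<a<\kappa<b$ and $L=b/a$.

**Assumption** (Band$(a,b,\delta)$). With probability at least $1-\delta$, the matrix $A=\lambda I+X_{-k}X_{-k}^T$ satisfies $naI\preceq A\preceq nbI$.

The assumption CondNum of Tsigler and Bartlett and of Tang et al. bounds the condition number of $A$ with probability $1-\delta$. Band implies it with bound $L$. Conversely, CondNum with bound $L'$ and $n\le r_k$ implies Band$(\kappa/(cL'),c\kappa,\delta+ce^{-n/c})$, where $c$ depends only on $\sigma$ (Tang et al., Lemma 10). The two assumptions therefore agree up to constants.

The quantities used in earlier work are
$$\mathcal T=\Sigma_{S,k}^{-1/2}\Sigma_{T,k}\Sigma_{S,k}^{-1/2},\qquad \mathcal U=\Sigma_{S,-k}^{1/2}\Sigma_{T,-k}\Sigma_{S,-k}^{1/2},\qquad B_{\rm ID}=\kappa^2\|\beta_k^\star\|^2_{\Sigma_{S,k}^{-1}}+\|\beta^\star_{-k}\|^2_{\Sigma_{S,-k}}.$$
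Here $B_{\rm ID}$ is the in-distribution bias bound of Tsigler and Bartlett. With $\Lambda=\operatorname{diag}(\Sigma_{S,k},0)$, we use the variants
$$\bar B=\kappa^2\|(\Lambda+\kappa I)^{-1}\beta^\star\|_{\Sigma_S}^2,\qquad M=\Sigma_S^{1/2}(\Lambda+\kappa I)^{-1}\Sigma_T(\Lambda+\kappa I)^{-1}\Sigma_S^{1/2}.$$
Comparing the major and minor blocks gives
$$\bar B\le B_{\rm ID},\qquad \|M\|\le\|\mathcal T\|+\frac{\|\mathcal U\|}{\kappa^2},\qquad \operatorname{tr}M\le\operatorname{tr}\mathcal T+\frac{\operatorname{tr}\mathcal U}{\kappa^2}.\tag{1}$$
If $\kappa\le\lambda_k$, as in Tang et al., each inequality can be reversed up to a factor of 8.

## 3 The range of over-parameterized ridge regression

### 3.1 Warm-up: the existing upper bound

Theorem 2 of Tang et al. states that, with high probability,
$$V\lesssim\frac{v^2}n\Big(\operatorname{tr}\mathcal T+\frac{\operatorname{tr}\mathcal U}{\kappa^2}\Big),\qquad B\lesssim B_{\rm ID}\Big(\|\mathcal T\|+\frac{\|\Sigma_{T,-k}\|}{\kappa}\Big).\tag{2}$$
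It assumes CondNum and $cN<n<r_k$. The threshold $N$ can be as large as $(k+\ln(1/\delta))^3(\lambda_1/\lambda_k)^8(1+\tilde\lambda/\lambda_k)$.

**Remark 1** (A missing term). The bias bound in (2), as stated in the December 2024 version, needs the additional term $\|\beta_{-k}^\star\|^2_{\Sigma_{T,-k}}$. Take a Gaussian design with
$$k=1,\quad\lambda=0,\quad \Sigma_S=\operatorname{diag}(1,n^{-2}I_{n^2}),\quad \Sigma_T=\operatorname{diag}(1,1,0,\dots,0),\quad \beta^\star=e_2.$$
Then (2) would give $B=O(1/n)$. But $\hat\beta(X\beta^\star)=\Pi e_2$, where $\Pi$ projects onto the row space of $X$. Exchangeability of the minor coordinates gives $\mathbb E\,\Pi_{22}\le1/n$. Hence $B\ge(1-\Pi_{22})^2\to1$ in probability. The omission has no effect when $\beta^\star_{-k}=0$.

### 3.2 The ellipsoid of possible estimates

For $\ell>0$, let $S_\ell=\Sigma_S(\Lambda+\ell I)^{-1}$. The vector $S_\ell\beta^\star$ is the population ridge solution at level $\ell$, with the minor eigenvalues dropped from the denominator. Set $G=S_a-S_b\succ0$ and
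$$\mathcal E=\big\{\theta\in\mathbb R^d:\ (\theta-S_a\beta^\star)^TG^{-1}(\theta-S_b\beta^\star)\le0\big\}.$$
In the norm given by $G^{-1}$, this is the ball whose diameter joins $S_a\beta^\star$ and $S_b\beta^\star$. Its radius in the target norm is
$$\operatorname{rad}(\mathcal E)=\tfrac12\|\beta^\star\|_G\,\big\|\Sigma_T^{1/2}G\Sigma_T^{1/2}\big\|^{1/2}\ \asymp\ \frac{b-a}{\kappa}\sqrt{\bar B\|M\|}.\tag{3}$$
The comparison holds with constants depending on $L$, because $G=(b-a)\Sigma_S(\Lambda+aI)^{-1}(\Lambda+bI)^{-1}$.

For $t\ge1$, we measure sampling error by
$$\gamma^2=\frac1n\Big(\frac{\operatorname{tr}M}{\|M\|}+k+t\Big).$$

**Theorem 1** (Every design lands near $\mathcal E$). *There is a constant $C$, depending only on $\sigma$ and $L$, with the following property. If Band$(a,b,\delta)$ holds and $k+t\le n/C$, then with probability at least $1-\delta-Ce^{-t}$,*
$$\min_{\theta\in\mathcal E}\|\hat\beta(X\beta^\star)-\theta\|_T\le C\gamma\sqrt{\bar B\|M\|}
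\qquad\text{and}\qquad
\frac{v^2\operatorname{tr}M}{Cn}\le V\le\frac{Cv^2\operatorname{tr}M}{n}.$$

So the variance has the same order for all designs. The next theorem shows that the bias has all the freedom that Theorem 1 leaves it.

**Theorem 2** (Every point of $\mathcal E$ is attained). *Suppose $a\ge\lambda/n$. Let $p=(b-\kappa)/(b-a)$ and $p_0=\min\{p,1-p\}$. There is a constant $C$, depending only on $L$ and $p_0$, such that the following holds when $C\eta\kappa\le b-a$ and $k+t\le n/C$.*

*For every $\theta\in\mathcal E$, there is a mixture of two centered Gaussian laws that has covariance $\Sigma_S$, is sub-Gaussian with $\sigma=2/\sqrt{p_0}$, and satisfies Band$(a,b,2e^{-n})$. For this design and any $\Sigma_T$, with probability at least $1-Ce^{-t}$,*
$$\|\hat\beta(X\beta^\star)-\theta\|_T\le C(\gamma+\eta)\sqrt{\bar B\|M\|}.\tag{4}$$
*The design $N(0,\Sigma_S)$ has the same properties with $\theta=S_\kappa\beta^\star$.*

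The condition $a\ge\lambda/n$ costs nothing, because $A\succeq\lambda I$ always holds. The two mixture components may be singular.

Suppose that $a/\kappa$ and $b/\kappa$ are fixed and $\gamma,\eta\to0$. By (3), the errors in both theorems are then $o(\operatorname{rad}(\mathcal E))$. In this sense the ellipsoid is exact, including its constants. If $\gamma$ is not small because $M$ has large effective rank, the extra squared error is of order $\bar B\operatorname{tr}M/n$. This is at most the order of the variance when $\bar B\le v^2$.

The point that a given design selects is determined by a norm-weighted covariance. For $\Omega\succ0$, define
$$\theta_\Omega=\Sigma_S^{1/2}(\Lambda+\Omega^{-1})^{-1}\Sigma_S^{1/2}\beta^\star.$$

**Proposition 3.** *In the setting of Theorem 1, let $\ell(x)$ be $(\lambda+\|x_{-k}\|^2)/n$ clipped to $[a,b]$, and let $\Omega=\mathbb E[zz^T/\ell(x)]$. Then (4) holds for $\theta=\theta_\Omega$ with probability at least $1-\delta-Ce^{-t}$, where $C$ depends only on $\sigma$ and $L$.*

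### 3.3 The best bounds in terms of covariances

To compare designs, let $\mathsf R(P)$ be a median of $B+V$ under the design $P$. Let $\mathscr P$ be the class of designs with covariance $\Sigma_S$ and $\sigma=3$ that satisfy Band$(\kappa/2,3\kappa/2,1/10)$. We use the conditions
$$\lambda\le\rho,\qquad \kappa\le\lambda_k,\qquad k/n+\eta^2\le c_0,\tag{5}$$
where $c_0$ is a small absolute constant. They cover the minimum-norm interpolator in the usual benign regime.

**Corollary 4.** *(a) On the event of Theorem 1, with $C$ depending only on $\sigma$ and $L$,*
$$B\le2\|\beta^\star_{-k}\|^2_{\Sigma_{T,-k}}+CB_{\rm ID}\big(\|M\|+\operatorname{tr}M/n\big).$$
*(b) If (5) holds and $B_{\rm ID}\le v^2$, then for every target, up to absolute constants,*
$$\sup_{P\in\mathscr P}\mathsf R(P)\asymp\|\beta^\star_{-k}\|^2_{\Sigma_{T,-k}}+B_{\rm ID}\Big(\|\mathcal T\|+\frac{\|\mathcal U\|}{\kappa^2}\Big)+\frac{v^2}n\Big(\operatorname{tr}\mathcal T+\frac{\operatorname{tr}\mathcal U}{\kappa^2}\Big).$$
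*(c) If (5) holds and $(k+n\eta^2)B_{\rm ID}\le v^2$, then for every target, up to absolute constants,*
$$\inf_{P\in\mathscr P}\mathsf R(P)\asymp\min_{\theta\in\mathcal E}\|\theta-\beta^\star\|_T^2+\frac{v^2}n\Big(\operatorname{tr}\mathcal T+\frac{\operatorname{tr}\mathcal U}{\kappa^2}\Big).$$

For $n\le r_k$, part (a) and (1) imply the corrected form of the bias bound in (2). The sample size needs only to be linear in $k$, with no dependence on $\lambda_1/\lambda_k$.

Part (b) shows how far (2) can be improved. The term $B_{\rm ID}\|\mathcal T\|$ is necessary for every signal and target, however they are aligned. In the total risk, the factor $\|\Sigma_{T,-k}\|/\kappa$ can be lowered to $\|\mathcal U\|/\kappa^2$. This gains a factor of at least $r_k/n$, and no further gain is possible.

**Corollary 5** (When covariances determine the risk). *Under (5), there are absolute constants $c,C>0$ such that*
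$$c\min\Big\{1+\frac{nB_{\rm ID}}{v^2},\ \frac1{k/n+\eta^2}\Big\}\ \le\ \sup_{\Sigma_T}\ \sup_{P,P'\in\mathscr P}\frac{\mathsf R(P)}{\mathsf R(P')}\ \le\ C\Big(1+\frac{nB_{\rm ID}}{v^2}\Big).$$
*The lower bound holds with $P'$ Gaussian.*

Consider any sequence of problems satisfying (5) with $k=o(n)$ and $n=o(r_k)$. The Gaussian risk then has the correct order for all designs and targets **if and only if $B_{\rm ID}=O(v^2/n)$**. The fast-rate regime highlighted by Tang et al. is therefore the only one in which covariance bounds can match for all targets.

**Remark 2** (No gap in distribution). If $\lambda_{k+1}\le a/2$, then $\|\theta-\beta^\star\|^2_{\Sigma_S}\asymp\bar B$ for all $\theta\in\mathcal E$, with constants depending on $L$. Thus all points of the ellipsoid have the same order of source risk.

**Remark 3** (Dependence on $L$). Let $a=(1-h)\kappa$, $b=(1+h)\kappa$ and $\kappa\le\lambda_k$. Put $\chi=1/(1-h^2)=(L+1)^2/(4L)$. Evaluating (3) blockwise gives, within a factor of 32,
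$$\operatorname{rad}(\mathcal E)^2\asymp h^2\Big(\kappa^2\|\beta_k^\star\|^2_{\Sigma_{S,k}^{-1}}+\chi\|\beta^\star_{-k}\|^2_{\Sigma_{S,-k}}\Big)\Big(\|\mathcal T\|+\chi\frac{\|\mathcal U\|}{\kappa^2}\Big).$$
For $\lambda=0$ and $\gamma,\eta\to0$, this identifies the optimal powers of $L$. For example, the coefficient of $\|\beta^\star_{-k}\|^2_{\Sigma_{S,-k}}\|\mathcal T\|$ grows like $L$. Theorem 25 of Tang et al. has $L^2$ there.

## 4 Same covariance, different outcomes

### 4.1 Two sources

Take $k=2$, $v=1$, $\beta^\star=e_1$, $\tau=n^{-5/4}$, and
$$\Sigma_S=\operatorname{diag}(1,1,\tau I_{n^2}),\qquad \Sigma_T=\operatorname{diag}(1,\sqrt n,\tau I_{n^2}).$$
Let $P_0=N(0,\Sigma_S)$. Let $P_1$ be the law of
$$x=\big(\xi,\ g\xi,\ \sqrt{(1-g/2)\tau}\,\zeta\big),$$
where $g$ is a uniform sign, $\xi\sim N(0,1)$ and $\zeta\sim N(0,I_{n^2})$ are independent.

One can read $g$ as an environment. The irrelevant feature $x_2$ equals $x_1$ in one environment and $-x_1$ in the other. The environments are perfectly balanced, so $P_1$ has covariance $\Sigma_S$. They differ in the strength of the minor features.

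For $\lambda=0$ and large $n$, both designs satisfy the hypotheses of (2), with $\sigma=3$ and condition number at most 4 (Lemma 8).

### 4.2 Ridge regression and PCR

PCR runs least squares on the top $k$ principal components of the sample. The *split* version of Tang et al. estimates these components on a separate sample of size $n$. The *unsplit* version, whose in-distribution risk is studied by Kim et al. (2026), uses one sample for both steps.

**Theorem 6.** *As $n\to\infty$, the following hold.*

1. *The minimum-norm interpolator has in-distribution excess risk $O_P(n^{-1/2})$ under both designs.*
2. *Under $P_0$, the interpolator and unsplit PCR have target excess risk $O_P(n^{-1/2})$.*
3. *Under $P_1$, with probability tending to one, ridge regression has target excess risk at least $1/20$ for all $\lambda\ge0$ simultaneously. The target excess risk of unsplit PCR tends to $1/4$ in probability.*
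4. *Split PCR has target excess risk $O_P(n^{-1/2})$ under both designs.*

Hence no function of $(\Sigma_S,\Sigma_T,\beta^\star,v,n,\lambda)$ bounds the risk from both sides, up to constants, under the hypotheses of (2). The example also shows that sample splitting, which Tang et al. adopt as a convenience, can decide whether PCR is consistent.

## 5 Conclusion and discussion

The source covariance and the spectral range of the minor Gram matrix locate the noiseless ridge estimator within an ellipsoid. When the minor directions have high effective rank, they locate it no further. This answers the question of Tang et al. in two parts. A matching lower bound holds for the worst design once the upper bound is adjusted as in Corollary 4. For an individual design, further information is needed, such as the weighted covariance in Proposition 3.

Two refinements remain open. Our attainability result requires $r_k$ to exceed a large multiple of $n$, and its relative error vanishes only as $r_k/n\to\infty$. The exact range when $r_k\asymp n$ may be smaller than $\mathcal E$. We have also determined the variance only up to constants.

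## Appendix A Ridge regression

In Sections A.1–A.4 we normalize $\kappa=1$ and $\|M\|=1$. For the first, divide the source and target covariates by $\sqrt\kappa$, multiply $\beta^\star$ by $\sqrt\kappa$, and divide $\lambda,a,b$ by $\kappa$. This preserves $B,V,\bar B,M$ and $\eta$. For the second, rescale $\Sigma_T$.

Now $[a,b]\subset[1/L,L]$. Constants, including those in $\asymp$, depend only on $\sigma$ and $L$ and may change from line to line. Write
$$Z=X\Sigma_S^{-1/2},\qquad s^\star=\Sigma_S^{1/2}\beta^\star,\qquad Q=\operatorname{diag}(I_k,M_{-k}),\qquad E_s=\operatorname{span}(e_1,\dots,e_k,s),$$
and let $\mathbb B$ be the Euclidean unit ball. Note that $\|Q\|=1$ and $\operatorname{tr}Q\le k+\operatorname{tr}M$.

### A.1 Concentration inequalities

We use the matrix deviation inequality (Liaw et al., 2017; Vershynin, 2018, Section 9.1). Let $Z$ have $n$ independent $\sigma$-sub-Gaussian rows with second moment $I$, and let $\mathcal K$ be a bounded symmetric set. With probability at least $1-2e^{-t}$,
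$$\sup_{u\in\mathcal K}\big|\|Zu\|-\sqrt n\|u\|\big|\le c\sigma^2\Big(w(\mathcal K)+\sqrt t\sup_{u\in\mathcal K}\|u\|\Big),\tag{6}$$
where $w$ is the Gaussian width and $c$ is absolute.

In particular, fix $s$ and suppose $k\le n/C$. With probability at least $1-2e^{-n/C}$,
$$\tfrac n2\|u\|^2\le\|Zu\|^2\le2n\|u\|^2\qquad\text{for all }u\in E_s.\tag{7}$$

**Lemma 7.** *Let $(z_i,\ell_i)$ be i.i.d. pairs, where the $z_i$ are the rows of $Z$ and $\ell_i\in[a,b]$. Put*
$$\hat\Omega=\frac1n\sum_i\frac{z_iz_i^T}{\ell_i},\qquad \Omega=\mathbb E\hat\Omega,\qquad \mathcal K=Q^{1/2}\mathbb B+(E_{s^\star}\cap\mathbb B).$$
*If $k+t\le n/C$, then with probability at least $1-Ce^{-t}$, (7) holds for $s^\star$, and*
$$\|Zu\|/\sqrt n\le\|u\|+C\gamma\quad\text{for all }u\in\mathcal K,\tag{8}$$
$$\|(\hat\Omega-\Omega)u\|_Q\le C\gamma\|u\|\quad\text{for all }u\in E_{s^\star}.\tag{9}$$

*Proof.* The set $\mathcal K$ has radius at most 2 and width at most $\sqrt{\operatorname{tr}Q}+\sqrt{k+1}$. So (8) follows from (6).

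The vectors $\Omega^{-1/2}z_i/\sqrt{\ell_i}$ have second moment $I$ and are $\sigma\sqrt L$-sub-Gaussian. Applying (6) to them and to $\Omega^{1/2}\mathcal K$ gives
$$\big|\|u\|_{\hat\Omega}-\|u\|_\Omega\big|\le C\gamma\quad\text{on }\mathcal K.$$
Let $u'\in Q^{1/2}\mathbb B$ and $u\in E_{s^\star}\cap\mathbb B$. If $\gamma\le1$, polarization with $u'\pm u\in\mathcal K$ gives $|u'^T(\hat\Omega-\Omega)u|\le C\gamma$. If $\gamma>1$, Cauchy–Schwarz gives the same bound, because $\|u'\|_{\hat\Omega}\le C\gamma$ and, by (7), $\|u\|_{\hat\Omega}\le C$. Taking the supremum over $u'$ proves (9). ∎

**Lemma 8.** *Suppose the rows of $X_{-k}$ are independent centered Gaussian vectors with covariances $\Gamma_i\preceq c_1\Sigma_{S,-k}$. With probability at least $1-2e^{-n}$,*
$$\big\|X_{-k}X_{-k}^T-\operatorname{diag}(\operatorname{tr}\Gamma_i)\big\|\le16c_1\eta\tilde\lambda.$$

*Proof.* For a unit vector $u\in\mathbb R^n$, the vector $X_{-k}^Tu$ is Gaussian with covariance $\Gamma=\sum_iu_i^2\Gamma_i\preceq c_1\Sigma_{S,-k}$. By Laurent and Massart (2000, Lemma 1), with probability at least $1-2e^{-4n}$,
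$$\big|\|X_{-k}^Tu\|^2-\operatorname{tr}\Gamma\big|\le4\sqrt n\|\Gamma\|_F+8n\|\Gamma\|\le8c_1\eta\tilde\lambda.$$
Take a union bound over a $1/4$-net of the sphere with at most $9^n$ points. Passing from the net to the operator norm costs a factor of 2. ∎

### A.2 A fixed-point equation

We will use one elementary bound several times. If $N$ is symmetric and $c_1^{-1}I\preceq N\preceq c_1I$, then
$$J_N:=(\Lambda+I)(\Lambda+N)^{-1}\quad\text{satisfies}\quad\|J_N\|,\ \|J_N^{-1}\|\le1+c_1^2.\tag{10}$$
Indeed, $J_N=I+(I-N)(\Lambda+N)^{-1}$ and $J_N^{-1}=I+(N-I)(\Lambda+I)^{-1}$.

Call a symmetric matrix $\Omega$ *admissible* if $b^{-1}I\preceq\Omega\preceq a^{-1}I$. Put $\omega_\pm=(a^{-1}\pm b^{-1})/2$. The admissible matrices are exactly those of the form $\omega_+I+\omega_-H$ with $H$ symmetric and $\|H\|\le1$.

**Lemma 9.** *We have $\mathcal E=\{\theta_\Omega:\Omega\text{ admissible}\}$. Moreover, for each $\theta\in\mathcal E$ there are a two-dimensional subspace $F$ and a symmetric contraction $H$ of $F$ with the following property: $\theta_\Omega=\theta$ for every admissible $\Omega$ that equals $\omega_+I+\omega_-H$ on $F$.*

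*Proof.* Write $\theta=\Sigma_S^{1/2}\phi$ and $\psi=s^\star-\Lambda\phi$. Then $\theta=\theta_\Omega$ if and only if $\phi=\Omega\psi$. For every $\ell>0$,
$$\theta-S_\ell\beta^\star=\Sigma_S^{1/2}(\Lambda+\ell I)^{-1}(\ell\phi-\psi).$$
The form defining $\mathcal E$ therefore equals $(a\phi-\psi)^T(b\phi-\psi)/(b-a)$. It is nonpositive exactly when $\phi=\omega_+\psi+\omega_-\zeta$ for some $\zeta$ with $\|\zeta\|\le\|\psi\|$.

This condition holds if $\phi=\Omega\psi$ for an admissible $\Omega$. Conversely, suppose it holds, and let $F$ be a plane containing $\psi$ and $\zeta$. A reflection of $F$, multiplied by a number in $[0,1]$, maps $\psi$ to $\zeta$. Take this map as $H$. ∎

The estimator satisfies a sample version of the equation $\phi=\Omega\psi$. Let $K=XX^T+\lambda I=Z\Lambda Z^T+A$. For $s\in\mathbb R^d$, put
$$\hat\phi=Z^TK^{-1}Zs,\qquad \hat\psi=s-\Lambda\hat\phi\in E_s.$$
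Since $AK^{-1}Zs=Zs-Z\Lambda\hat\phi$, we have
$$K^{-1}Zs=A^{-1}Z\hat\psi,\qquad \hat\phi=Z^TA^{-1}Z\hat\psi.\tag{11}$$
For $s=s^\star$, the noiseless estimator is $\hat\beta(X\beta^\star)=\Sigma_S^{1/2}\hat\phi$.

**Lemma 10.** *If $naI\preceq A\preceq nbI$ and (7) holds for $s$, then $\|\hat\psi\|\asymp\|(\Lambda+I)^{-1}s\|$. In particular, $\|\hat\psi\|^2\asymp\bar B$ for $s=s^\star$.*

*Proof.* The space $E_s$ contains the range of $\Lambda$. Hence it is invariant under $\Lambda$, and $\Lambda$ vanishes on its orthogonal complement.

Let $\Omega_0$ be the compression of $Z^TA^{-1}Z$ to $E_s$. Its eigenvalues lie in $[1/(2b),2/a]$. By (11),
$$s=\hat\psi+\Lambda\Omega_0\hat\psi=(\Lambda+\Omega_0^{-1})\Omega_0\hat\psi.$$
Thus $(\Lambda+I)^{-1}s=(J_N^{-1})^T\Omega_0\hat\psi$ with $N=\Omega_0^{-1}$. Apply (10) on $E_s$. ∎

**Lemma 11.** *For $s=s^\star$ and every admissible $\Omega$, which may depend on the sample,*
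$$\|\hat\beta(X\beta^\star)-\theta_\Omega\|_T\le C\|\hat\phi-\Omega\hat\psi\|_Q.$$

*Proof.* Let $\phi=\Sigma_S^{-1/2}\theta_\Omega$ and $f=\hat\phi-\Omega\hat\psi$. Subtracting the identity $\phi=\Omega(s^\star-\Lambda\phi)$ gives $(I+\Omega\Lambda)(\hat\phi-\phi)=f$.

Split $f=f'+f''$ into its major and minor parts. Since $\Lambda f''=0$, the matrix $I+\Omega\Lambda$ fixes $f''$. With $N=\Omega^{-1}$, it follows that
$$(\Lambda+I)(\hat\phi-\phi)=f''+J_NNf'.$$
The $M$-norm of the left side equals $\|\hat\beta(X\beta^\star)-\theta_\Omega\|_T$. By (10), it is at most $\|f''\|_M+C\|f'\|\le C\|f\|_Q$. ∎

### A.3 Variance and bias: proof of Theorem 1

We work on the event $naI\preceq A\preceq nbI$.

**Variance.** Let $s_1,\dots,s_d$ be the columns of $\Sigma_S^{1/2}\Sigma_T^{1/2}$. Then
$$V=v^2\sum_j\|K^{-1}Zs_j\|^2,\qquad \operatorname{tr}M=\sum_j\|(\Lambda+I)^{-1}s_j\|^2.$$
By (11) and Lemma 10, whenever (7) holds for $s$,
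$$\|K^{-1}Zs\|^2\asymp\|(\Lambda+I)^{-1}s\|^2/n.\tag{12}$$
For each $s_j$, (7) fails with probability at most $2e^{-n/C}$. By Markov's inequality, with probability at least $1-4e^{-n/C}$ the failing indices contribute at most half of $\operatorname{tr}M$. Summing (12) over the other indices gives the lower bound.

For the upper bound, split $s_j=s_j'+s_j''$ into major and minor parts. All the spaces $E_{s_j'}$ coincide, so (12) holds for every $s_j'$ on a single event of the form (7). For the minor parts, we have $\|K^{-1}\|\le C/n$ and
$$\sum_j\|Zs_j''\|^2=\sum_{i=1}^nz_{i,-k}^TM_{-k}z_{i,-k}.$$
The summands on the right are independent, with sub-exponential norm at most $\sigma^2\operatorname{tr}M$. By Bernstein's inequality, their sum is at most $Cn\operatorname{tr}M$ with probability at least $1-2e^{-n/C}$. Hence $V\le Cv^2\operatorname{tr}M/n$.

**Bias.** Take $s=s^\star$ and apply Lemma 7 with all $\ell_i=1$. Write $nA^{-1}=\omega_+I+\omega_-\Delta$, where $\|\Delta\|\le1$. By (11),
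$$\hat\phi=\omega_+\frac{Z^TZ}n\hat\psi+\omega_-\hat\zeta,\qquad \hat\zeta=\frac1nZ^T\Delta Z\hat\psi.$$
For $u\in Q^{1/2}\mathbb B$, the bounds (7) and (8) give
$$u^T\hat\zeta\le\frac{\|Zu\|\|Z\hat\psi\|}n\le(\|u\|+C\gamma)\min\{1+C\gamma,\sqrt2\}\,\|\hat\psi\|\le(\|u\|+C'\gamma)\|\hat\psi\|.$$
The minimax theorem for a bi-affine function on compact convex sets now yields
$$\min_{\|\zeta\|\le\|\hat\psi\|}\|\hat\zeta-\zeta\|_Q=\max_{u\in Q^{1/2}\mathbb B}\big(u^T\hat\zeta-\|u\|\|\hat\psi\|\big)\le C'\gamma\|\hat\psi\|.$$

As in Lemma 9, a minimizer can be written as $\zeta=H\hat\psi$ for a symmetric contraction $H$. Then $\Omega=\omega_+I+\omega_-H$ is admissible, and
$$\hat\phi-\Omega\hat\psi=\omega_+\big(Z^TZ/n-I\big)\hat\psi+\omega_-(\hat\zeta-\zeta).$$
By (9) and Lemma 10, this vector has $Q$-norm at most $C\gamma\sqrt{\bar B}$. Lemma 11 bounds the distance from the estimator to $\theta_\Omega$, and $\theta_\Omega\in\mathcal E$ by Lemma 9. ∎

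### A.4 Proofs of Proposition 3 and Theorem 2

Both proofs use the same estimate. In the setting of Lemma 7, let $D=\operatorname{diag}(\ell_i)$. Suppose that
$$naI\preceq A\preceq nbI\qquad\text{and}\qquad\|A-nD\|\le C\eta n.\tag{13}$$
Then $\|A^{-1}-(nD)^{-1}\|\le C\min\{1,\eta\}/n$. By (11), with $s=s^\star$,
$$\hat\phi-(\mathbb E\hat\Omega)\hat\psi=Z^T\big(A^{-1}-(nD)^{-1}\big)Z\hat\psi+(\hat\Omega-\mathbb E\hat\Omega)\hat\psi.$$
On the event of Lemma 7, the first term has $Q$-norm at most $C\min\{1,\eta\}(1+\gamma)\|\hat\psi\|$, by (7) and (8). The second is bounded by (9). Lemma 10 therefore gives
$$\|\hat\phi-(\mathbb E\hat\Omega)\hat\psi\|_Q\le C(\gamma+\eta)\sqrt{\bar B}.\tag{14}$$

*Proof of Proposition 3.* Take $\ell_i=\ell(x_i)$. On the Band event no clipping occurs, so $nD$ is the diagonal of $A$. Lemma 23 of Tsigler and Bartlett (2023) bounds the off-diagonal part. For an absolute constant $c$, with probability at least $1-4e^{-n/c}$, its norm is at most
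$$c\sigma^2\Big(2n\Big(2n\lambda_{k+1}^2+\sum_{j>k}\lambda_j^2\Big)\Big)^{1/2}\le C\eta n.$$
Thus (13) holds. Combine (14) with Lemma 11. ∎

*Proof of Theorem 2.* Constants in this proof depend on $L$ and $p_0$.

**Construction.** For a constant $C_1$ chosen below, set
$$a'=a+(1-p)C_1\eta,\qquad b'=b-pC_1\eta.$$
By hypothesis, we may assume $C_1\eta\le b-a$. Then $a\le a'\le1\le b'\le b$ and $pa'+(1-p)b'=1$. Since $\lambda+\rho=n$ and $na\ge\lambda$, the numbers
$$q=\frac{p(na'-\lambda)}\rho\qquad\text{and}\qquad1-q=\frac{(1-p)(nb'-\lambda)}\rho$$
lie in $[0,1]$.

Take $F$ and $H$ from Lemma 9. Let $W$ equal $(I+H)/2$ on $F$ and $qI$ on $F^\perp$, so that $0\preceq W\preceq I$. Draw $(z,\ell)$ as follows.

- With probability $p$, set $\ell=a'$ and draw $z\sim N(0,W/p)$.
- With probability $1-p$, set $\ell=b'$ and draw $z\sim N(0,(I-W)/(1-p))$.

Put $x=\Sigma_S^{1/2}z$. Since $\mathbb Ezz^T=I$, the covariance of $x$ is exactly $\Sigma_S$. Both conditional covariances of $z$ are at most $I/p_0$, so $z$ is $(2/\sqrt{p_0})$-sub-Gaussian.

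**The Gram matrix.** The matrix $W-qI$ has rank at most 2 and norm at most 1. By the choice of $q$,
$$\big|\lambda+\mathbb E\big[\|x_{-k}\|^2\mid\text{component}\big]-n\ell\big|\le2\lambda_{k+1}/p_0.$$
Apply Lemma 8 conditionally on the component labels. With probability at least $1-2e^{-n}$, it gives $\|A-nD\|\le18\eta n/p_0$. Choose $C_1=18/p_0^2$. The margins $a'-a$ and $b-b'$ then absorb this error. So Band$(a,b,2e^{-n})$ holds, and (13) holds on the same event.

**The estimator.** The matrix $\Omega=W/a+(I-W)/b$ is admissible and equals $\omega_+I+\omega_-H$ on $F$. Hence $\theta_\Omega=\theta$. Moreover, $\mathbb E\hat\Omega=W/a'+(I-W)/b'$ is within $C\eta$ of $\Omega$ in operator norm. By (14) and Lemma 10,
$$\|\hat\phi-\Omega\hat\psi\|_Q\le C(\gamma+\eta)\sqrt{\bar B}.$$
Lemma 11 now gives (4).

For the Gaussian design, take all $\ell_i=1$. Lemma 8 gives (13), because $\min\{1-a,b-1\}=p_0(b-a)\ge16\eta$. Here $\mathbb E\hat\Omega=I$ and $\theta_I=S_\kappa\beta^\star$, so (14) and Lemma 11 apply again. ∎

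### A.5 Proofs of the corollaries

We return to the original scale. Put $m_0=\|S_\kappa\beta^\star-\beta^\star\|_T^2$ and $V_0=v^2\operatorname{tr}M/n$. Let $m_+$ and $m_-$ be the maximum and minimum of $\|\theta-\beta^\star\|_T^2$ over $\mathcal E$.

The ellipsoid contains $S_\kappa\beta^\star$ and has target diameter $2\operatorname{rad}(\mathcal E)$. Therefore
$$\max\{\sqrt{m_0},\operatorname{rad}(\mathcal E)\}\le\sqrt{m_+}\le\sqrt{m_0}+2\operatorname{rad}(\mathcal E).\tag{15}$$
Next, a blockwise calculation gives
$$\beta^\star-S_\kappa\beta^\star=(0,\beta^\star_{-k})+\Sigma_S^{1/2}(\Lambda+\kappa I)^{-1}u,\qquad u=\big(\kappa\Sigma_{S,k}^{-1/2}\beta_k^\star,\ -\Sigma_{S,-k}^{1/2}\beta^\star_{-k}\big).$$
Since $\|u\|^2=B_{\rm ID}$,
$$\big|\sqrt{m_0}-\|\beta^\star_{-k}\|_{\Sigma_{T,-k}}\big|\le\sqrt{B_{\rm ID}\|M\|}.\tag{16}$$

*Proof of Corollary 4.* Theorem 1 gives $\sqrt B\le\sqrt{m_+}+C\gamma\sqrt{\bar B\|M\|}$. Part (a) follows from (1), (3), (15) and (16).

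For (b) and (c), Theorem 2 applies with $p=1/2$, and its designs belong to $\mathscr P$. Fix $t$ to be a large absolute constant. The events below then have probability above $1/2$, so they control the medians.

Under (5), we have $\bar B\asymp B_{\rm ID}$. Hence (3), (15) and (16) give
$$m_+\asymp\|\beta^\star_{-k}\|^2_{\Sigma_{T,-k}}+B_{\rm ID}\|M\|.$$
The squared errors in Theorems 1 and 2 are at most
$$C\bar B\operatorname{tr}M/n+C(k/n+\eta^2)\bar B\|M\|.\tag{17}$$

In (b), this is at most $CV_0+m_+/4$ if $c_0$ is small enough. Thus every design has $B+V\le C(m_++V_0)$. The mixture built for a farthest point of $\mathcal E$ has $B\ge m_+/4-CV_0$ and $V\ge V_0/C$. For this mixture, $B+V\gtrsim m_++V_0$.

In (c), the quantity (17) is at most $CV_0$. Thus every design has $B\ge m_-/2-CV_0$ and $V\ge V_0/C$, which gives $B+V\gtrsim m_-+V_0$. The mixture built for a nearest point has $B+V\le C(m_-+V_0)$.

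In both parts, the two-sided form of (1) converts these expressions into the stated ones. ∎

*Proof of Corollary 5.* By Theorem 1 and (3), every design in $\mathscr P$ satisfies, with probability above $1/2$,
$$|\sqrt B-\sqrt{m_0}|\le C\sqrt{\bar B\operatorname{tr}M}\qquad\text{and}\qquad V\asymp V_0.$$
Since $\bar B\operatorname{tr}M=(n\bar B/v^2)V_0$, it follows that
$$\mathsf R(P)\le C\mathsf R(P')+C(n\bar B/v^2)V_0\le C'(1+n\bar B/v^2)\mathsf R(P').$$

For the lower bound, take $\Sigma_T=ww^T$, where $w\neq0$ is orthogonal to $S_\kappa\beta^\star-\beta^\star$. Then $m_0=0$ and $\operatorname{tr}M=\|M\|$. By Theorems 1 and 2, the Gaussian design $P'$ satisfies
$$\mathsf R(P')\le C\|M\|\big(v^2/n+(k/n+\eta^2)\bar B\big).$$
For this target, (17) is at most $m_+/4$. So the mixture $P$ built for a farthest point has $\mathsf R(P)\ge c\|M\|(\bar B+v^2/n)$. Divide the two bounds and use $\bar B\asymp B_{\rm ID}$. ∎

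*Proof of Remark 2.* Normalize $\kappa=1$. Let $\theta=\theta_\Omega$ and $N=\Omega^{-1}$, and take $\psi$ as in Lemma 9. Then $\psi=NJ_N^T(\Lambda+I)^{-1}s^\star$, so $\|\psi\|^2\asymp\bar B$ by (10). Also
$$\Sigma_S^{1/2}(\beta^\star-\theta)=\psi-(\Sigma_S-\Lambda)\Omega\psi.$$
The claim follows because $\|(\Sigma_S-\Lambda)\Omega\|\le\lambda_{k+1}/a\le1/2$. ∎

## Appendix B Same covariance, different outcomes

We prove Theorem 6. Put $\kappa_0=\rho/n=n^{-1/4}$.

### B.1 Upper bounds for the interpolator

Let $\lambda=0$. Then $B_{\rm ID}=n^{-1/2}$ and $\eta=O(n^{-1/2})$. By Lemma 8, both designs satisfy Band$(\kappa_0/3,2\kappa_0,2e^{-n})$ for large $n$.

For the target $\Sigma_S$, we have $\operatorname{tr}M\le3$. Part 1 follows from Theorem 1 and Corollary 4(a).

For the shifted target, $\|M\|\asymp\operatorname{tr}M\asymp\sqrt n$ and $m_0\le\kappa_0^2$. Under $P_0$, Theorems 1 and 2 give $B+V=O_P(n^{-1/2})$. In both cases, Markov's inequality passes from $B+V$ to the realized risk.

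### B.2 Lower bound for ridge regression

Work under $P_1$. Let $\mu=\lambda/n$, so that $\kappa=\mu+\kappa_0$. For $g=\pm1$, put
$$\ell_g=\mu+(1-g/2)\kappa_0,\qquad u_g=(1,g)^T/\sqrt2,$$
and let $D=\operatorname{diag}(\ell_{g_i})$. All $O_P$ terms in this subsection are uniform in $\lambda\ge0$.

The matrix $A-nD$ does not depend on $\lambda$, and its norm is $O_P(n^{1/4})$ by Lemma 8. Since $\kappa\ge n^{-1/4}$,
$$\|A^{-1}-(nD)^{-1}\|=O_P(n^{-3/2}/\kappa).$$
For each $g$, Chebyshev's inequality gives
$$\frac1n\sum_{i:g_i=g}x_{i,k}x_{i,k}^T=u_gu_g^T+O_P(n^{-1/2}),\qquad \frac1n\sum_{i:g_i=g}x_{i,k}\epsilon_i=O_P(n^{-1/2}).\tag{18}$$
Consequently,
$$X_k^TA^{-1}X_k=\sum_g\frac{u_gu_g^T}{\ell_g}+O_P\Big(\frac1{\kappa\sqrt n}\Big),\qquad X_k^TA^{-1}\boldsymbol\epsilon=O_P\Big(\frac1{\kappa\sqrt n}\Big).$$

By the Woodbury identity, the major part of the estimator is
$$\hat\beta_k=e_1+(I+X_k^TA^{-1}X_k)^{-1}\big(X_k^TA^{-1}\boldsymbol\epsilon-e_1\big).$$
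The matrix $(I+X_k^TA^{-1}X_k)^{-1}$ has norm $O_P(\min\{1,\kappa\})$. Since $u_1$ and $u_{-1}$ are orthonormal, we obtain
$$\hat\beta_k=\sum_{g=\pm1}\frac{(1,g)^T}{2(1+\ell_g)}+O_P(n^{-1/2}).$$

Set $\alpha=1/(1+\mu)\in(0,1]$. The first coordinate is $\alpha+o_P(1)$. Because $\ell_{-1}-\ell_1=\kappa_0$, the second is $n^{-1/4}(\alpha^2/2+o_P(1))$. Hence
$$\mathcal R(\hat\beta)\ge(1-\alpha)^2+\alpha^4/4-o_P(1).$$
If $\alpha\le3/4$, the first term is at least $1/16$. Otherwise, the second term exceeds $1/16$. This proves the claim about ridge regression in part 3.

### B.3 Bounds for PCR

**Without splitting.** Set $\lambda=0$, so that $K=X_kX_k^T+A$. Let $\Pi$ project onto the top two eigenvectors of $K$, and let $K^\dagger=\Pi K^{-1}$. The estimator is $X^TK^\dagger Y$.

Put $\Psi=X_k^TX_k$. Under either design,
$$\Psi=n\big(I+O_P(n^{-1/2})\big),\qquad \|K^\dagger\|=O_P(1/n),\qquad \|(I-\Pi)K\|\le\|A\|=O_P(n\kappa_0).$$
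The identity $X_k=(K-A)X_k\Psi^{-1}$ gives $\|(I-\Pi)X_k\|=O_P(\kappa_0\sqrt n)$. It also gives
$$K^\dagger X_k=\Pi X_k\Psi^{-1}-K^\dagger AX_k\Psi^{-1}=X_k\Psi^{-1}+O_P(\kappa_0/\sqrt n).$$
Multiply the first equality by $X_k^T$, and use the second to replace $X_k^TK^\dagger$. This yields
$$X_k^TK^\dagger X_k=I-\Psi^{-1}X_k^TAX_k\Psi^{-1}+O_P(\kappa_0^2).$$

By Lemma 8 and (18), under $P_1$ the subtracted matrix is $\sum_g\ell_gu_gu_g^T+O_P(n^{-1/2})$. Under $P_0$, it is $\kappa_0I+O_P(n^{-1/2})$. The noise part of the estimator has conditional mean squared norm $\operatorname{tr}K^\dagger=O_P(1/n)$.

Up to $O_P(n^{-1/2})$, the major part of the estimator is therefore $(1-\kappa_0,\kappa_0/2)$ under $P_1$ and $(1-\kappa_0,0)$ under $P_0$. The noiseless estimator is an orthogonal projection of $e_1$, so the minor coordinates contribute $O_P(\tau)$ to the risk. The risk is thus $1/4+o_P(1)$ under $P_1$ and $O_P(n^{-1/2})$ under $P_0$. This completes parts 2 and 3.

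**With splitting.** Let $r=\operatorname{tr}\Sigma_S/\lambda_1$. Lemma 6 of Tang et al. states that, if $n\ge r+\ln(1/\delta)$, then with probability $1-\delta$ the projections onto the estimated and true major subspaces differ in norm by at most
$$c\sigma^4\frac{\lambda_1}{\lambda_k-\lambda_{k+1}}\sqrt{\frac{r+\ln(1/\delta)}n}.$$
Here the difference is $O_P(n^{-1/8})$. With probability tending to one, the estimated subspace is therefore a graph $\{(u,\Gamma u):u\in\mathbb R^2\}$ with $\|\Gamma\|\le1$.

Condition on $\Gamma$. The estimator is $(\hat u,\Gamma\hat u)$, where $\hat u$ is the least squares coefficient of $y$ on $\tilde x=x_k+\Gamma^Tx_{-k}$ in the second sample. Under either design, $\mathbb E\|\Gamma^Tx_{-k}\|^2\le2\tau$. So the sample second moment of $\tilde x$ is $I+o_P(1)$. Moreover,
$$y=\tilde x^Te_1+\epsilon-x_{-k}^T\Gamma e_1,$$
and the last term has variance at most $\tau\le1/n$. It follows that $\hat u=e_1+O_P(n^{-1/2})$. The target risk is at most
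$$\sqrt n\,\|\hat u-e_1\|^2+\tau\|\hat u\|^2=O_P(n^{-1/2}).$$
This proves part 4. ∎
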